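\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\newcommand{\DL}{\textsf{DL-SM}}
\newcommand{\AL}{\textsf{ATL-SM}}
\newcommand{\Agt}{\mathit{Agt}}
\newcommand{\co}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\X}{\mathsf{X}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\U}{\mathsf{U}}
\newcommand{\h}{\mathsf{h}}
\newcommand{\Conn}{\mathrm{Conn}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}

\begin{document}

\title{Racing in the bidimensional space:\\
strategic reasoning about two agents is as hard as arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Balbiani, Fern\'andez-Duque and Lorini introduced a decidable logic of agents moving on the infinite grid, and proposed to extend it with the strategic operators of \textsf{ATL}. We show that, with two or more agents, model checking and satisfiability for this extension are equivalent to true first-order arithmetic. The lower bound holds on one fixed model, with no facts, no obstacles and perfect information. Both problems are decidable for one agent, and for any number of agents if `until' and `always' carry only the empty or the grand coalition. With eight or more agents, model checking formulas in which these two operators are nested at most $k+1$ deep has Turing degree exactly $\mathbf 0^{(k)}$. This last lower bound needs no programs at all, only the atoms `agent $i$ is here'.
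\end{abstract}

\section{Introduction}

Logics of strategic ability, such as Coalition Logic \cite{Pauly} and \textsf{ATL} \cite{AHK}, are usually interpreted over abstract game structures. Balbiani, Fern\'andez-Duque and Lorini \cite{BFL} put forward a concrete structure: agents stand on points of $\Z^2$, and in each round each of them takes a unit step or rests. Their logic \DL{} describes positions and motion by iteration-free programs. They show that it is decidable and axiomatizable, and that it expresses the one-step coalition operator. They leave the long-term operators of \textsf{ATL} for future work. We call the resulting extension \AL.

One might expect \AL{} to be decidable as well. The agents cannot block or influence each other, and every move can be undone. A formula of \DL{} inspects only a bounded window of the plane. Moreover, the closest undecidability results that we know of rely on resources that are missing here. Niskanen, Potapov and Reichert \cite{NPR} prove that two-player reachability games on $\Z^2$ are undecidable, but they encode a machine in the sets of available moves. W\"ohrle and Thomas \cite{WT} prove that transitive closure logic over the grid is decidable without nesting and undecidable with it, but there a formula specifies the relation to be iterated. Formulas likewise prescribe the direction of each step in the $\mu$-calculus over the grid \cite[Appendix A]{Kartzow} and in the undecidable logic with iteration of \cite{BFL}. The undecidability of \textsf{ATL} model checking in \cite{DT} rests on imperfect information. In \AL{} the moves are fixed, information is perfect, and a temporal objective can constrain only the positions that are visited.

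We show that the decidability result of \cite{BFL} nevertheless fails for \AL{} as soon as there are two agents. The reason is that races let a formula see beyond its window. A race to the origin compares two distances. A second race, whose finishing line is defined by the first, detects that both agents stand on the diagonal $x=y$. No two points of the diagonal are adjacent, so an agent confined to it cannot move and stores a number. From there we define mazes whose corridors follow the computations of a counter machine.

Section~\ref{sec:logic} defines the logic, and Section~\ref{sec:maze} constructs the mazes. Section~\ref{sec:two} reduces true arithmetic to model checking with two agents on a fixed model; four nested temporal operators already give undecidability. Section~\ref{sec:pure} shows that with eight agents two nested operators suffice, and that programs can be dropped altogether. Section~\ref{sec:upper} gives matching upper bounds. In particular, the logic of one agent is decidable, and so is model checking without nesting for any number of agents. Section~\ref{sec:persp} lists the cases that remain open.

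\section{Space and strategies}\label{sec:logic}

\subsection{Syntax}

Let $\Agt=\{1,\dots,n\}$. Formulas of \DL{} are built from propositional atoms, called \emph{facts}, and atoms $\h_i$ (`agent $i$ is here') by Boolean connectives and modalities $[\alpha]$ and $[\beta]$. Spatial programs $\alpha$ are generated from the four unit steps by composition, choice and tests. Motion programs $\beta$ are generated in the same way from \emph{joint actions}. A joint action assigns to every agent a \emph{move}, that is, a unit step or a rest.

The language of \AL{} also has, for each $C\subseteq\Agt$, the formulas
\[
\co C\X\varphi,\qquad \co C\G\varphi,\qquad \co C(\varphi\,\U\,\psi).
\]
The \emph{depth} of a formula is the nesting depth of $\G$ and $\U$ in it; $\X$ is not counted. A formula is \emph{pure} if it contains neither facts nor programs.

\subsection{Semantics}

A model $M$ gives each agent a point of $\Z^2$, and each point a set of facts. Formulas are evaluated at $M$ and a point $o$, and $\h_i$ holds if agent $i$ stands at $o$. A spatial step shifts $o$ and leaves $M$ unchanged. A joint action shifts the agents and leaves the facts and $o$ unchanged. For the new operators we use the standard semantics of \cite{AHK}.

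\begin{definition}
A \emph{play} is an infinite sequence of models, each obtained from the previous one by a joint action. A \emph{strategy} for $C$ prescribes a move for each member of $C$ after each finite initial segment of a play. We put $M,o\models\co C\Theta$ if $C$ has a strategy such that every play from $M$ that follows it satisfies $\Theta$. Here $\X$, $\G$ and $\U$ have their usual meaning, and subformulas are evaluated at $o$.
\end{definition}

Thus $\co C\X$ is the coalition operator of \cite{BFL}. Translating the model, we may always take $o$ to be the origin. \emph{Model checking} asks whether a given formula holds in a given model with finitely many occurrences of facts. We write $M_0$ for the model that has no facts and has every agent at the origin.

\subsection{Definable sets}

\begin{lemma}\label{lem:nf}
Every formula can be effectively turned into an equivalent one, with no greater depth and no new coalitions, that is built by Boolean and strategic operators from atoms saying that a given fact holds, or a given agent stands, at a given point.
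\end{lemma}

\begin{proof}
Composition, choice and tests are removed by the usual reduction axioms. Unit steps and joint actions are functional, so their modalities commute with the Boolean connectives. They also commute with the strategic operators, since shifting the evaluation point or the agents commutes with every joint action. Push them down to the atoms.
\end{proof}

A \emph{position} is an element of $(\Z^2)^n$. A set of positions is \emph{$k$-definable} if it is the truth set of a fact-free formula of depth at most $k$. All our definability claims are effective: the formula can be computed from the parameters. The $k$-definable sets are closed under Boolean operations, translations, permutations of the agents, and the reflection $(x,y)\mapsto(y,x)$ applied to any one agent. Indeed, each of these maps preserves the game, so by Lemma~\ref{lem:nf} it suffices to apply it to atoms and coalitions.

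We write $\U_C(A,B)$ for the set of positions from which $C$ can force a visit to $B$ with all earlier positions in $A$, and $\G_C(A)$ for the set from which $C$ can stay in $A$ forever. Two positions are \emph{adjacent} if a joint action leads from one to the other. This relation is symmetric, so
\[
\Conn(A,B):=\U_{\Agt}(A,A\cap B)
\]
is the union of the connected components of $A$ that meet $B$. Each of these three operations raises the depth by one.

\section{Counter machines as mazes}\label{sec:maze}

In this section $\Z^4$ carries any graph structure in which points differing by a unit coordinate vector are adjacent, and adjacent points have sup-distance at most $1$. The operation $\Conn$ refers to this graph. Fix linearly independent vectors $w_1,w_2\in\N^4$.

\begin{definition}
A \emph{pattern} is a set $\{s+m(aw_1+bw_2): a\in I,\ b\in J\}$, where each of $I,J$ is $\{0\}$ or $\N$, the \emph{period} $m\ge8$ is a multiple of $4$, and all coordinates of the \emph{base} $s\in\N^4$ are at least $m$.
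\end{definition}

A \emph{two-counter system} has a finite set $Q$ of states and a finite set $T$ of transitions. A transition leads from a state to a different state. It increments one counter, decrements one nonzero counter, tests one counter for zero, or does nothing. Configurations are triples $(\sigma,a,b)\in Q\times\N^2$. For $T'\subseteq T$, two configurations are \emph{$T'$-connected} if they are joined by a sequence of $T'$-steps, each taken forwards or backwards.

We draw the configuration graph with one page of a book for each transition. Laying out a machine geometrically is a familiar device; compare \cite{AMP}.

\begin{lemma}\label{lem:embed}
From a two-counter system one can compute an injection $\iota$ of its configurations into $\N^4$ and, for each $T'\subseteq T$, a finite union of patterns $\Gamma(T')$ containing the image of $\iota$, such that:
\begin{enumerate}
\item two configurations are $T'$-connected iff their images are connected in $\Gamma(T')$;
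\item $\iota(\{\sigma\}\times I\times J)$ is a pattern whenever $\sigma\in Q$ and $I,J\in\{\{0\},\N\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Q=\{1,\dots,N\}$ and $T=\{1,\dots,|T|\}$. Extend $w_1,w_2$ to a basis of $\mathbb R^4$ by integer vectors $w_3,w_4$. For $\sigma\in Q$ and $a,b\in\Z$ define the \emph{vertex}
\[
v(\sigma,a,b)=\Big(a+\frac{\sigma}{N+1}\Big)w_1+\Big(b+\frac{\sigma}{N+1}\Big)w_2 .
\]
These points are distinct. Let the transition $t$ lead from $\sigma$ to $\sigma'$ and add $(d_1,d_2)$ to the counters. For all $a,b\in\Z$, join $v=v(\sigma,a,b)$ to $v'=v(\sigma',a+d_1,b+d_2)$ by the \emph{arc}
\[
\{v+\theta(v'-v)+\min(\theta,1-\theta)(w_3+tw_4): 0\le\theta\le1\}.
\]

An interior point of an arc has a positive $w_3$-coordinate, so it is not a vertex, and its last two coordinates determine $t$. Suppose that two arcs of the same $t$ meet, at parameters $\theta,\theta'\in(0,1)$. Their starting points differ by an integer combination of $w_1,w_2$, which up to sign equals
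\[
(\theta-\theta')\big((d_1+\kappa)w_1+(d_2+\kappa)w_2\big),\qquad \kappa=\frac{\sigma'-\sigma}{N+1}.
\]
One of $d_1,d_2$ is zero, so $(\theta-\theta')\kappa$ is an integer. Since $0<|\kappa|<1$, we get $\theta=\theta'$, and the arcs coincide. Hence distinct arcs meet only at common endpoints.

Call vertices and arcs \emph{pieces}. The pieces are translates of finitely many rational polygonal sets by $\Z w_1+\Z w_2$. So we can compute $\varepsilon>0$ such that disjoint pieces have sup-distance at least $\varepsilon$. Choose a multiple $m$ of $4(N+1)$ with $m\varepsilon>3$, and scale the picture by $m$. The vertices become lattice points, which defines $\iota$.

The \emph{corridor} of an arc is the set of lattice points at sup-distance at most $1$ from the scaled arc. It contains both endpoints. It is connected, because the lattice points within distance $1$ of a real point form a box, and the boxes of two points at distance at most $1/2$ intersect. Let $\Gamma(T')$ consist of the image of $\iota$ and the corridors of all enabled $T'$-steps.

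A $T'$-step gives a path in $\Gamma(T')$. Conversely, if two points of $\Gamma(T')$ are equal or adjacent, then the scaled pieces they come from are at distance at most $3$. These pieces therefore intersect, so they share a vertex. This proves (1).

Each transition is enabled on a product of two sets from $\{0\}$, $\N$, $1+\N$, and its corridors are the corresponding translates of one finite set. Finally, translate the whole construction so that all coordinates are at least $m$. Then $\Gamma(T')$ is a finite union of patterns, and (2) holds.
\end{proof}

\begin{lemma}\label{lem:arith}
From $k\ge1$ and a $\Sigma_k$ sentence of arithmetic one can compute a point $z\in\N^4$ and an expression for a set $Y\subseteq\N^4$ such that the sentence is true iff $z\in Y$. The expression is built from patterns by union, intersection, difference and $\Conn$, with $\Conn$ nested at most $k$ deep.
\end{lemma}

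\begin{proof}
We use an observation that goes back to Post \cite{Post}. If each configuration has at most one $T'$-successor, then two configurations are $T'$-connected iff their forward runs meet. Indeed, having runs that meet is then an equivalence relation, and it contains the step relation.

The sentence consists of $k-1$ quantifiers over $\bar x=(x_1,\dots,x_{k-1})$, followed by $R(\bar x)$ or $\neg R(\bar x)$ with $R$ computably enumerable. Let $\pi_i$ be the $i$-th prime and put $c(\bar x)=(\sigma_0,\prod_i\pi_i^{x_i},0)$. By Minsky's theorem \cite[Chapter 14]{Minsky}, we can compute a deterministic two-counter machine $T_0$, with initial state $\sigma_0$, that reaches its halting state $\sigma_f$ from $c(\bar x)$ iff $R(\bar x)$. No transition leaves $\sigma_f$. So $R(\bar x)$ holds iff $c(\bar x)$ is $T_0$-connected to a configuration with state $\sigma_f$.

For $1\le i<k$, let $T_i$ be the following deterministic program. It leaves $\sigma_0$ and then uses fresh states. It empties the first counter, adding $\pi_i$ to the second for each unit removed. It then moves the second counter back into the first and returns to $\sigma_0$. The run from $(\sigma_0,a,0)$ visits $\sigma_0$ exactly at the configurations $(\sigma_0,\pi_i^ja,0)$, $j\ge0$. Hence the configurations $(\sigma_0,a',0)$ that are $T_i$-connected to $c(\bar x)$ are exactly the $c(\bar x')$ with $\bar x'$ differing from $\bar x$ at most in coordinate $i$.

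Apply Lemma~\ref{lem:embed} to $T_0\cup\dots\cup T_{k-1}$, and let $H=\iota(\{\sigma_0\}\times\N\times\{0\})$. Say that $Z$ \emph{represents} a predicate $S$ if, for all $\bar x$, we have $\iota(c(\bar x))\in Z$ iff $S(\bar x)$. Then $\Conn(\Gamma(T_0),\iota(\{\sigma_f\}\times\N^2))$ represents $R$. If $Z$ represents $S$, then $H\setminus Z$ represents $\neg S$, and $\Conn(\Gamma(T_i),H\cap Z)$ represents $\exists x_i\,S$. Treating the $k-1$ quantifiers in turn gives $Y$, and we take $z=\iota(\sigma_0,1,0)$.
\end{proof}

It remains to define patterns in \AL.

\section{Undecidability with two agents}\label{sec:two}

Let $n=2$, and write positions as $(p,q)$ with $p=(x_1,y_1)$ and $q=(x_2,y_2)$. Let $|\cdot|$ be the $\ell_1$-norm and put $g=|p|-|q|$. We identify positions with points of $\Z^4$; adjacency then satisfies the assumptions of Section~\ref{sec:maze}. We take $w_1=(1,1,0,0)$ and $w_2=(0,0,1,1)$.

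\begin{lemma}\label{lem:race}
For every $c\in\Z$, the sets $\{g\le c\}$, $\{g=c,\ x_1\ge1\}$ and $\{g=c,\ x_2\ge1\}$ are $1$-definable.
\end{lemma}

\begin{proof}
For $c\ge0$ we have $\{g\le c\}=\U_{\{1\}}(\{q\ne0\},\{|p|\le c\})$. Indeed, agent~1 needs $\max(|p|-c,0)$ rounds to reach its target, and wins iff this is at most the $|q|$ rounds that agent~2 needs to reach the origin. For $c<0$, exchange the agents and take a complement.

Next, $x_1\ge1$ iff $|p-(1,0)|=|p|-1$. So the second set is the intersection of $\{g=c\}$ with a translate of $\{g=c-1\}$. The third set is treated in the same way.
\end{proof}

Write $x^+=\max(x,0)$ and put
\[
f(x,y)=|y|-x=|(x,y)|-2x^+ .
\]
Up to a constant, $f$ measures the distance to a point far away to the east. A move changes $f$ by at most $1$, and a step to the left increases it by exactly $1$. The next lemma is the main step: it compares the values of $f$ for the two agents, although no formula can name that faraway point.

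\begin{lemma}\label{lem:east}
The set $\{g\ge2,\ f(p)\ge f(q)\}$ is $2$-definable.
\end{lemma}

\begin{proof}
Let
\[
B=\{g\in\{0,1\}\}\cap(\{x_1\le0\}\cup\{x_2\ge1\}),\qquad W=\U_{\{1\}}(\{g\ge2\},B).
\]
By Lemma~\ref{lem:race}, $W$ is $2$-definable. We show that a position with $g\ge2$ lies in $W$ iff $\Phi\ge0$, where
\[
\Phi=f(p)-f(q)=g-2x_1^++2x_2^+ .
\]
Say that a play \emph{ends} when it first leaves $\{g\ge2\}$. A round changes $g$ by at most $2$, so $g\in\{0,1\}$ at the end. Thus agent~1 wins iff the play ends, and ends with $x_1\le0$ or $x_2\ge1$.

Suppose that $\Phi\ge0$. Agent~1 walks left while $x_1\ge1$, and then takes a shortest path to the origin, along which $x_1\le0$. The play ends, since $g\le0$ when $p=0$. If $x_1\ge1$ at the end, then agent~1 has only walked left, so $\Phi$ has never decreased. Hence $2x_2^+\ge2x_1-g\ge1$, and $x_2\ge1$. In either case agent~1 wins.

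Suppose that $\Phi<0$. Let agent~2 walk left forever, so that $\Phi$ never increases. If the play ends, then $2x_1^+>g+2x_2^+\ge0$ at the end, so $x_1\ge1$. If we also had $x_2\ge1$ at the end, the last step of agent~2 would have decreased $|q|$. The last round could then not have decreased $g$, although it did. So $x_2\le0$, and agent~1 loses.
\end{proof}

\begin{lemma}\label{lem:diag}
The set $E=\{((a,a),(b,b)):a,b\in\N\}$ is $2$-definable.
\end{lemma}

\begin{proof}
We have $f(p+(1,0))=f(p)-1$. So a translate of the set of Lemma~\ref{lem:east}, intersected with $\{g\ge3\}$, is $\{g\ge3,\ f(p)>f(q)\}$. It follows that $\{g\ge3,\ f(p)=f(q)\}$ is $2$-definable. Put $f'(x,y)=f(y,x)$. Reflecting either agent preserves $g$, so
\[
E'=\{g\ge3,\ f(p)=f'(p)=f(q)=f'(q)\}
\]
is $2$-definable too.

A point satisfies $f=f'$ iff $x^+=y^+$. Such a point either has the form $(a,a)$ with $a\ge0$, and then $f=0$, or is a nonzero point with $x,y\le0$, and then $f$ is its norm. On $E'$ the common value cannot be positive, as this would give $|p|=|q|$. Hence $E'$ is the part of $E$ where $a\ge b+2$. Translating by $-2w_1$ gives the part where $a\ge b$, and exchanging the agents gives the rest.
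\end{proof}

\begin{lemma}\label{lem:pat}
Every pattern is $3$-definable.
\end{lemma}

\begin{proof}
Let $m$ be the period. Write $\langle i,j;a,b\rangle$ for the position $((a+i,a),(b+j,b))$, and call $(i,j)$ its \emph{lane}. In one round, the pair $(i,a)$ changes by
\[
(0,0),\quad \pm(1,0)\quad\text{or}\quad\pm(1,-1),
\]
and so does $(j,b)$. In particular, $a$ cannot change unless $i$ does, and $b$ cannot change unless $j$ does.

Let $K$ be the set of positions with $a,b\ge0$ in the six lanes
\[
(0,2),\quad(1,2),\quad(2,2),\quad(3,1),\quad(3,0),\quad(3,-1),
\]
subject to $a-b\in\{0,m\}$ in the two middle lanes. It is a union of translates of $E$ and of $E\cap\{g\in\{0,2m\}\}$, so it is $2$-definable.

A round within $K$ either changes nothing or passes between two lanes that are consecutive in the list. Within the first three lanes $b$ is constant, and within the last three $a$ is constant. A passage from $(2,2)$ to $(3,1)$ decreases $a$ by $0$ or $1$ and increases $b$ by $0$ or $1$. Since $a-b\in\{0,m\}$ before and after, and $m>2$, it changes neither. Now label the positions of the first three lanes by $b\bmod m$, and those of the last three by $a\bmod m$. We have shown that the label is constant on each component of $K$.

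Conversely, by alternating between the first two lanes, agent~1 can change $a$ at will. By alternating between the last two, agent~2 can change $b$ at will. If $a-b\in\{0,m\}$, horizontal steps join $\langle0,2;a,b\rangle$ to $\langle3,0;a,b\rangle$. So the following positions are connected in $K$, for all $a,b\in\N$:
\begin{gather*}
\langle0,2;a,b\rangle,\quad\langle0,2;b+m,b\rangle,\quad\langle3,0;b+m,b\rangle,\\
\langle3,0;b+m,b+m\rangle,\quad\langle0,2;b+m,b+m\rangle .
\end{gather*}
Therefore $\Conn(K,\{\langle0,2;0,0\rangle\})$ meets the lane $(0,2)$ exactly in the positions with $a,b\ge0$ and $m\mid b$.

Intersect this set with the translate of $E$ in that lane, and translate back to $E$. Intersecting the result with its image under exchange of the agents gives $\{m(aw_1+bw_2):a,b\in\N\}$, at depth $3$. The atoms $\h_1$ and $\h_2$ impose $a=0$ and $b=0$ where required, and a translation supplies the base.
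\end{proof}

\begin{theorem}\label{thm:two}
Let $n\ge2$. From $k\ge1$ and a $\Sigma_k$ sentence of arithmetic one can compute a fact-free formula of depth at most $k+3$ that holds in $M_0$ iff the sentence is true. In particular, model checking on $M_0$ is undecidable at depth $4$.
\end{theorem}

\begin{proof}
Take $Y$ and $z$ from Lemma~\ref{lem:arith}. By Lemma~\ref{lem:pat}, the translate $Y-z$ is $(k+3)$-definable, and it contains the zero position iff the sentence is true. If $n>2$, use the same formula with $\{1,2\}$ in place of $\Agt$. The other agents do not affect its truth.
\end{proof}

\section{Logic without programs}\label{sec:pure}

Pure formulas see only the distances of the agents from the origin. An agent at distance $d$ can move to distance $d$ or $d+1$, to distance $d-1$ if $d>0$, and to no other distance. We may therefore evaluate pure formulas in the game on $\N^n$ in which each agent changes its own coordinate by at most $1$. In this section, definability refers to this game and to pure formulas.

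The condition $d_i\le c$ is $0$-definable, by $(\co{\{i\}}\X)^c\h_i$. As in Lemma~\ref{lem:race}, the condition $d_i\le d_j$ is $1$-definable, by $\co{\{i\}}(\neg\h_j\,\U\,\h_i)$.

Let $n=8$ and write the distances as $(u,u')\in\N^4\times\N^4$. For $Z\subseteq\N^4$ put $\widehat Z=\{(u,u):u\in Z\}$. The map $Z\mapsto\widehat Z$ commutes with union, intersection and difference. It also commutes with $\Conn$, if points of $\Z^4$ are declared adjacent when their sup-distance is at most $1$. We take $w_1=(1,0,0,0)$ and $w_2=(0,1,0,0)$.

To obtain congruences with a single temporal operator, we let four agents act as a clock for a race between two others.

\begin{lemma}\label{lem:clock}
If $Z$ is a pattern, then $\widehat Z$ is $1$-definable by a pure formula.
\end{lemma}

\begin{proof}
Let $Z$ have base $s$ and period $m=4r$. The set
\[
D=\{u'=u,\ u_1\ge s_1,\ u_2\ge s_2,\ u_3=s_3,\ u_4=s_4\}
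\]
is $1$-definable, and the conditions $u_1=s_1$ and $u_2=s_2$ are $0$-definable. By symmetry, it suffices to define at depth $1$ the part of $D$ where $m$ divides $\tau:=u_1-s_1$.

Consider the diamond $L=\{(s_3+r+i,\,s_4+j):|i|+|j|=r\}\subseteq\N^2$. Under sup-distance adjacency, each of its points has exactly two neighbours in it, and it is a cycle of length $m$. Label it cyclically by $\Z/m\Z$, giving $(s_3,s_4)$ the label $0$. Let $\lambda$ and $\lambda'$ be the labels of $(u_3,u_4)$ and $(u'_3,u'_4)$; they are undefined off $L$. Below, an equation between labels includes the claim that they are defined. The sets
\begin{align*}
A&=\{\lambda=\lambda'\}\setminus\{\lambda=0,\ u_1'\le s_1\},\\
B&=\{\lambda=\lambda',\ u_1<s_1\}\cup\{\lambda-\lambda'\in\{1,2\}\}\cup\{\lambda\text{ defined},\ \lambda'\text{ undefined}\}
\end{align*}
are $0$-definable. Let $C$ consist of the four unprimed agents. We claim that a position of $D$ lies in $\U_C(A,B)$ iff $m\nmid\tau$, where $\tau$ refers to the initial position.

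Suppose that $m\nmid\tau$. In every round $C$ advances $\lambda$ by $1$ and decreases $u_1$ by $1$. As long as the opponents advance $\lambda'$ as well, the position at each time $t\le\tau$ lies in $A$. This is because $u'_1\le s_1$ requires $t=\tau$, and then $\lambda\ne0$. If the opponents ever fail to advance, they leave $L$ or fall behind by $1$ or $2$, and the position is in $B$. Otherwise $B$ is reached at time $\tau+1$.

Suppose that $m\mid\tau$. In every round the opponents advance $\lambda'$ by $1$ and decrease $u'_1$ by $1$. As long as $C$ advances $\lambda$ as well, the position at each time $t\le\tau$ lies outside $B$, since $u_1\ge s_1$. If $C$ first fails to advance in one of the first $\tau$ rounds, then $\lambda$ is undefined or $\lambda'-\lambda\in\{1,2\}$. As $m\ge8$, this position is outside $A\cup B$. Otherwise $\lambda=0$ and $u_1'=s_1$ at time $\tau$, and the position is again outside $A\cup B$. So $C$ loses.

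The required set is thus $D\setminus\U_C(A,B)$.
\end{proof}

\begin{theorem}\label{thm:pure}
Let $n\ge8$. From $k\ge1$ and a $\Sigma_k$ sentence of arithmetic one can compute a pure formula of depth at most $k+1$ that holds in $M_0$ iff the sentence is true.
\end{theorem}

\begin{proof}
Take $Y$ and $z$ from Lemma~\ref{lem:arith}. By Lemma~\ref{lem:clock}, a pure formula $\varphi$ of depth at most $k+1$ defines $\widehat Y$. Let $\chi$ be a pure formula of depth $0$ saying that $u=u'=z$, and let $\ell$ be the largest coordinate of $z$. Then $(\co{\Agt}\X)^\ell(\chi\wedge\varphi)$ is as required. Agents beyond the eighth play no role.
\end{proof}

This proof uses the plane only through the dynamics of distances described at the start of the section. Theorem~\ref{thm:pure} therefore also holds for agents walking on $\N$, or on $\Z^d$ for any $d\ge1$.

\section{Decidable fragments and upper bounds}\label{sec:upper}

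We first dispose of facts. After Lemma~\ref{lem:nf}, a formula mentions finitely many pairs of a fact and a point. Their truth values are mutually independent and do not change during a play. In model checking we replace them by constants. For satisfiability we try all their truth assignments, and note that a fact-free formula $\varphi$ is satisfiable iff $\co{\Agt}(\top\,\U\,\varphi)$ holds in $M_0$. So it suffices to consider model checking for fact-free formulas in the form given by Lemma~\ref{lem:nf}.

The \emph{$N$-type} of a position records which agents are in the box $[-N,N]^2$, and where they are. A set is \emph{$N$-local} if membership in it depends only on the $N$-type. Such a set has a finite description. Atoms define local sets, Boolean operations preserve locality, and $\co C\X$ turns an $N$-local set into an $(N+1)$-local one, all effectively. The next proof is a retraction argument, as used for pursuit games on graphs \cite{NW}.

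\begin{lemma}\label{lem:local}
Given $N$-local sets $A,B$, a coalition $C$ and a position $z$, one can decide whether $z\in\U_C(A,B)$ and whether $z\in\G_C(A)$.
\end{lemma}

\begin{proof}
Choose $R>N$ so that all agents of $z$ are in $[-R,R]^2$, and let $\rho$ clip every coordinate to $[-R,R]$. Then $\rho$ fixes this box, sends moves to moves, and preserves $N$-types. We show that $C$ wins in the plane iff it wins the finite game in which nobody may leave the box.

Given a winning strategy in the plane, $C$ maintains an imaginary play in which it follows that strategy against the real moves of the opponents. In the box it occupies the $\rho$-images of its imaginary locations. Given a winning strategy in the box, $C$ follows it in the plane against the $\rho$-images of the opponents. In both cases the play in the box is the $\rho$-image of the play in the plane, so the two plays have the same winner.
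\end{proof}

\begin{theorem}\label{thm:dec}
Model checking and satisfiability are decidable for formulas in which $\G$ and $\U$ occur only with the coalitions $\varnothing$ and $\Agt$. In particular, \AL{} with one agent is decidable.
\end{theorem}

\begin{proof}
We show by induction that every fact-free formula of this kind defines a local set, whose description can be computed. Let $A$ and $B$ be $N$-local. Since all agents may rest forever, $\U_\varnothing(A,B)=B$ and $\G_{\Agt}(A)=A$. The set $\G_\varnothing(A)$ consists of the positions from which the complement of $A$ is unreachable. So it suffices to treat $W=\U_{\Agt}(A,B)$.

Let $z\in W$, and let $z'$ have the same $N$-type. If $z\in B$, then $z'\in B\subseteq W$. Otherwise $z\in A$. The complement of the box is connected, so the agents can walk from $z'$ to $z$ without changing the type, and hence without leaving $A$. Again $z'\in W$. Thus $W$ is $N$-local, and we compute it by applying Lemma~\ref{lem:local} to one position of each type. The reduction of satisfiability to model checking given above stays within the fragment.
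\end{proof}

\begin{lemma}\label{lem:upper}
For each $k\ge0$, model checking at depth at most $k+1$ is decidable with oracle $\mathbf0^{(k)}$. Unrestricted model checking and satisfiability many-one reduce to true arithmetic.
\end{lemma}

\begin{proof}
Boolean operations and $\co C\X$ require finitely many queries, so they preserve decidability relative to any oracle. With Lemma~\ref{lem:local}, this settles the case $k=0$.

The game is finitely branching. By K\H{o}nig's lemma, $z\in\U_C(A,B)$ iff for some $\ell$ the coalition can win within $\ell$ rounds. Likewise, $z\in\G_C(A)$ iff for every $\ell$ it can stay in $A$ for $\ell$ rounds. For a given $\ell$, both conditions are decidable relative to $A$ and $B$. So each further level of depth costs at most one Turing jump, uniformly in the formula. The same descriptions translate each fact-free formula, by induction, into an arithmetical definition of its truth set.
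\end{proof}

\begin{corollary}\label{cor:main}
For every $n\ge2$, model checking, satisfiability and validity for \AL{} with $n$ agents are many-one equivalent to true arithmetic. In particular, the logic has no computably enumerable axiomatization.
\end{corollary}

\begin{proof}
A fact-free formula $\varphi$ holds in $M_0$ iff $\varphi\wedge\bigwedge_i\h_i$ is satisfiable, iff $\bigwedge_i\h_i\to\varphi$ is valid. Apply Theorem~\ref{thm:two} and Lemma~\ref{lem:upper}, noting that true arithmetic reduces to its complement by negation.
\end{proof}

\begin{corollary}
For $n\ge8$ and $k\ge0$, model checking at depth at most $k+1$ has Turing degree exactly $\mathbf0^{(k)}$. This remains true for pure formulas on $M_0$.
\end{corollary}

\begin{proof}
For $k\ge1$, the set of true $\Sigma_k$ sentences has degree $\mathbf0^{(k)}$. Apply Theorem~\ref{thm:pure} and Lemma~\ref{lem:upper}.
\end{proof}

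\section{Perspectives}\label{sec:persp}

The bound of two agents in Corollary~\ref{cor:main} is optimal by Theorem~\ref{thm:dec}. The depth in Theorem~\ref{thm:pure} is optimal by Lemma~\ref{lem:upper}. We have not determined whether the restrictions can be combined.

\paragraph{Two agents at small depth}
With two agents, model checking is decidable at depth $1$ and undecidable at depth $4$. Depths $2$ and $3$ remain open.

\paragraph{Pure formulas with few agents}
The least number of agents for which pure formulas are undecidable lies between two and eight. Lemma~\ref{lem:east} uses both dimensions of the plane, which pure formulas cannot see, so the two-agent construction does not apply to them.

\end{document}
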